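# Ellipticity and the position of the collocation points in methods based on generalized B-splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where the collocation points must lie for tensor-product collocation with generalized B-splines to preserve the ellipticity of every operator $-\nabla\cdot K\nabla$ with constant positive definite $K$. The knots are uniform, the same space of degree $p\ge2$ is used in all $d\ge2$ directions, and the points are the Greville points shifted by less than half an element. For trigonometric splines with phase $0<\alpha<\pi$ per element we give a complete answer, and the Greville points themselves always fail. For $d=2$, exactly one shift works, up to reflections, if $p$ is odd or $p=2$, and none works if $p\ge4$ is even. For $d\ge3$ none works. For hyperbolic splines all sufficiently small shifts work. For polynomial splines with $d=2$ and equal shifts we determine the exact range, which for odd $p$ ends at the superconvergent points.

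## 1 Introduction

Isogeometric collocation [3] avoids numerical quadrature, and generalized B-splines (GB-splines) allow it to represent conic sections exactly without rational functions [12]. A Galerkin matrix inherits the positivity of an elliptic operator automatically. A collocation matrix does not, and the outcome depends on both the spline space and the points.

For polynomial splines at the Greville points, the periodic theory goes back to Arnold and Saranen [2] and Costabel and McLean [7]. Donatelli et al. [8] proved that the multivariate spectral symbol is nonnegative in every degree. Roman [15] gave the corresponding symbol for hyperbolic and trigonometric GB-splines and left its sign open in the non-nested case, where the phase per element is fixed. The later study [6] reports similar spectral features for the three families.

Other points have been considered for other purposes. Shifted nodes appear in univariate pseudodifferential equations [16] and in periodic interpolation [14]. Superconvergent and related points are used to raise the order of convergence [1, 4, 11, 13].

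In this paper we ask *which shifts of the collocation points preserve ellipticity for all constant diffusion matrices*. We know of no earlier treatment of this question, even for polynomial splines. We work on a uniform unit mesh, with the same spline space in each direction. An offset $\boldsymbol\tau\in(-\frac12,\frac12)^d$ from the Greville points is called *admissible* if the discrete energy is nonnegative for every symmetric positive definite (SPD) matrix $K$. The answer is as follows.

| Splines | Dimension and degree | Admissible offsets |
|---|---|---|
| trigonometric | $d=2$, $p$ odd or $p=2$ | exactly $(\pm t_p,\pm t_p)$, for one number $t_p>0$ depending on $\alpha$ |
| trigonometric | $d=2$, $p\ge4$ even | none |
| trigonometric | $d\ge3$, $p\ge2$ | none |
| polynomial | $d=2$, $p\ge2$, $\tau_1=\tau_2$ | an explicit closed interval centered at $0$ |
| hyperbolic or polynomial | $d\ge2$, $p\ge2$ | at least a neighborhood of $\mathbf 0$ |

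The case $\boldsymbol\tau=\mathbf 0$ settles the problem left open in [15]: the hyperbolic symbol is always nonnegative, while in every degree the trigonometric one changes sign for some $K$. For equal offsets we show that every trigonometric failure produces a spurious periodic null mode for some SPD matrix $K$. We also measure the anisotropy needed for the failure at the Greville points. It grows as the phase per element decreases, so for a fixed $K$ the effect disappears under nested refinement.

The proofs concern the concavity of the squared modulus of the exponential Euler spline. The monotonicity of this modulus is classical for polynomial splines [5], and Poisson summation is the standard tool in this area [7, 8]. The new ingredient is a finite expansion of the second derivative that separates the offset from the frequency (Lemma 4.1). Its coefficients are then controlled by the classical rule of signs for Laplace transforms.

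Section 2 defines admissibility and gives a Fourier criterion for it. Section 3 collects facts on cardinal GB-splines, and Section 4 derives the expansion. Section 5 contains the univariate inequalities, Section 6 the main theorems, and Section 7 some conclusions.

## 2 Preliminaries on discrete ellipticity

Let $d\ge2$. Let $\varphi\in C^1(\mathbb R)$ be real, even, compactly supported and $C^2$ away from $\mathbb Z+\frac12$, with $\sum_k\varphi(\cdot-k)=1$. Let $\mathcal S$ be the space of finite real combinations of integer translates of $\varphi\otimes\cdots\otimes\varphi$. When $\varphi$ is a centered cardinal GB-spline, the Greville points are $\mathbb Z^d$.

**Definition 2.1.** An offset $\boldsymbol\tau\in(-\frac12,\frac12)^d$ is *admissible* if
$$\mathcal E_K(u):=-\sum_{\mathbf j\in\mathbb Z^d}u(\mathbf j+\boldsymbol\tau)\,(\nabla\cdot K\nabla u)(\mathbf j+\boldsymbol\tau)\ge0$$
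for all $u\in\mathcal S$ and all constant SPD matrices $K$.

With primes denoting derivatives in $t$, put
$$Z(t,\theta):=\sum_{k\in\mathbb Z}\varphi(t-k)\,\mathrm e^{\mathrm ik\theta},\qquad D(t,\theta):=-\tfrac12\bigl(|Z|^2\bigr)''.$$
We call $D$ the *defect symbol*. The offset $\frac12$ is excluded because $Z(\frac12,\pi)=0$, so that even interpolation is singular there.

Where $Z\ne0$, define real functions $\zeta,\xi,\delta$ by
$$Z'/Z=\zeta+\mathrm i\xi,\qquad \delta=D/|Z|^2 .$$
Then $-\operatorname{Re}(Z''/Z)=\delta+\xi^2+\zeta^2$. We have $Z(t,0)=1$ and $Z(-t,\theta)=Z(t,-\theta)=\overline{Z(t,\theta)}$. Hence $D$ is even in each variable, and
$$|Z|^2\zeta=\tfrac12\bigl(|Z|^2\bigr)'=-\int_0^tD(s,\theta)\,\mathrm ds. \tag{1}$$

In the next lemma, inequalities for $\delta$ and $\zeta$ are understood wherever these functions are defined.

**Lemma 2.2.**

(a) If $\delta(\tau_i,\cdot)\ge(d-2)\zeta(\tau_i,\cdot)^2$ for all $i$, then $\boldsymbol\tau$ is admissible, and
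$$\mathcal E_K(u)\ge\lambda_{\min}(K)\sum_{\mathbf j}|\nabla u(\mathbf j+\boldsymbol\tau)|^2,\qquad u\in\mathcal S. \tag{2}$$

Conversely, let $\boldsymbol\tau$ be admissible.

(b) If $\tau_1=\tau_2=t$, then $D(t,\cdot)\ge0$.

(c) If $Z(t,\alpha)$ is a nonzero constant multiple of $\mathrm e^{\mathrm i\alpha t}$ for some $\alpha\neq0$, then $\delta(\tau_i,\cdot)+\zeta(\tau_i,\cdot)^2\ge0$ for all $i$.

(d) If $d\ge3$ and $|\tau_1|=|\tau_2|=|\tau_3|=t$, then $\delta(t,\pi)\ge\zeta(t,\pi)^2$.

*Proof.* A subscript $i$ denotes evaluation at $(\tau_i,\theta_i)$. Let $U$ be the Fourier series of the coefficients of $u$. Parseval's identity gives
$$\mathcal E_K(u)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}|U|^2\prod_i|Z_i|^2\,\operatorname{tr}(KQ)\,\mathrm d\boldsymbol\theta,\qquad
Q:=\boldsymbol\xi\boldsymbol\xi^T-\boldsymbol\zeta\boldsymbol\zeta^T+\operatorname{diag}(\delta_i+2\zeta_i^2).$$
The weight multiplying $|U|^2$ is continuous and even, and $|U|^2$ can be concentrated at any pair $\pm\boldsymbol\theta$. So admissibility is equivalent to $Q\succeq0$ wherever all $Z_i\ne0$. Each $Z(\tau_i,\cdot)$ has only finitely many zeros in a period.

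For (a), the Cauchy–Schwarz inequality gives $Q\succeq d\operatorname{diag}(\zeta_i^2)-\boldsymbol\zeta\boldsymbol\zeta^T\succeq0$. Therefore
$$\operatorname{tr}(KQ)\ge\lambda_{\min}(K)\operatorname{tr}Q\ge\lambda_{\min}(K)\sum_i(\xi_i^2+\zeta_i^2),$$
which yields (2).

In the remaining parts, unused frequencies are set to zero. For (b), take $\theta_2=-\theta_1$. The form $Q$ has the value $2\delta_1$ on $(1,1,0,\dots)$. For (c), take $\theta_j=\alpha$ for some $j\ne i$, so that $\xi_j=\alpha$ and $\zeta_j=\delta_j=0$. The principal minor with indices $i,j$ is $\alpha^2(\delta_i+\zeta_i^2)$.

For (d), take $\theta_1=\theta_2=\theta_3=\pi$, so that $\boldsymbol\xi=0$. Choose signs $s_i=\pm1$ with $s_i\zeta_i=|\zeta_i|$. The form has the value $3(\delta_1-\zeta_1^2)$ on $(s_1,s_2,s_3,0,\dots)$. ∎

We shall use two published results. Throughout, $\eta_k:=\theta+2k\pi$ and
$$P_n(\theta):=\sum_{k\in\mathbb Z}\eta_k^{-2n},\qquad n\ge1 .$$

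**Theorem 2.3** ([9]). For $n\ge1$, the ratio $P_n/P_{n+1}$, which is the quotient of the Galerkin stiffness and mass symbols of degree $n$, is increasing on $(0,\pi]$.

**Theorem 2.4** ([10, 17]). Let $T_N(\Phi)$ be the two-level Toeplitz matrix of order $N^2$ generated by a real trigonometric polynomial $\Phi$. Suppose that $Y_N$ has bounded spectral norm and trace norm $o(N^2)$. Then the eigenvalues $\lambda_j$ of $T_N(\Phi)+Y_N$ satisfy
$$\lim_{N\to\infty}\frac1{N^2}\sum_jF(\lambda_j)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}F(\Phi)\,\mathrm d\boldsymbol\theta,\qquad F\in C_c(\mathbb C).$$

## 3 Cardinal GB-splines

We describe the three families by one parameter $a<\pi^2$:

- $a=\alpha^2$ for sections in $\langle1,\dots,x^{p-2},\cos\alpha x,\sin\alpha x\rangle$, with $0<\alpha<\pi$;
- $a=0$ for polynomial sections of degree $p$;
- $a=-\alpha^2$ for sections in $\langle1,\dots,x^{p-2},\cosh\alpha x,\sinh\alpha x\rangle$, with $\alpha>0$.

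Formulas at $a=0$ are understood as limits. Put
$$\sigma(\theta):=2-2\cos\theta,\qquad \chi(\theta):=a\,\frac{\cos\sqrt a-\cos\theta}{1-\cos\sqrt a},\qquad \epsilon:=(-1)^{p-1},\qquad b_m:=2\pi m .$$
On $[0,\pi]$ the function $\chi$ has the sign of $\theta^2-a$, and $\chi=\sigma$ when $a=0$.

From now on $\varphi=\varphi_p$ is the normalized cardinal GB-spline of degree $p$, centered at the origin. By [15, Section 5.1],
$$\widehat\varphi_p(\eta)=\frac{\chi(\eta)}{\eta^2-a}\left(\frac{2\sin(\eta/2)}{\eta}\right)^{p-1}.$$
For $0<\theta\le\pi$ with $\theta^2\ne a$, Poisson summation gives
$$Z(t,\theta)=\chi\,\sigma^{(p-1)/2}\sum_{k\in\mathbb Z}\epsilon^kv(\eta_k)\,\mathrm e^{\mathrm i\eta_kt},\qquad v(\eta):=\frac1{\eta^{p-1}(\eta^2-a)}. \tag{3}$$
In the trigonometric case only one term survives at $\theta=\alpha$:
$$Z(t,\alpha)=\widehat\varphi_p(\alpha)\,\mathrm e^{\mathrm i\alpha t},\qquad\widehat\varphi_p(\alpha)>0. \tag{4}$$

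The symbols of [15], written without superscripts, are $h_p=Z(0,\cdot)$, $g_p=\mathrm iZ'(0,\cdot)$ and $f_p=-Z''(0,\cdot)$. Thus
$$D(0,\cdot)=f_ph_p-g_p^2 .$$
From [15, Section 5] we recall that $h_1=\frac{\sqrt a}2\cot\frac{\sqrt a}2>0$, that $f_p=\sigma h_{p-2}$ for $p\ge3$, and that
$$f_2=\frac{a\cos(\sqrt a/2)}{4\sin^2(\sqrt a/2)}\,\sigma,\qquad g_2=-\frac{\sqrt a}{2\sin(\sqrt a/2)}\sin\theta,\qquad g_3=-\sin\theta. \tag{5}$$

The function $v$ is a Laplace transform:
$$v(\eta)=\int_0^\infty\mathrm e^{-s\eta}\mu_p(s)\,\mathrm ds\quad(\operatorname{Re}\eta\ge\pi),\qquad\mu_n(s):=\sum_{i\ge0}\frac{a^is^{n+2i}}{(n+2i)!}. \tag{6}$$
We have $\mu_2=(\cosh(\sqrt a\,s)-1)/a$ and $\mu_{n+1}(s)=\int_0^s\mu_n$. Hence $\mu_n>0$ almost everywhere for $n\ge2$, whatever the sign of $a$.

**Lemma 3.1.** For $p\ge1$ we have $h_p>0$ on $[0,\pi]$.

*Proof.* Let $p\ge2$. The points $\theta=0$ and $\theta^2=a$ are covered by $h_p(0)=1$ and (4). Elsewhere $h_p=\chi\sigma^{(p-1)/2}(v(\theta)+R)$, where
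$$R=\sum_{m\ge1}\epsilon^{m-1}\bigl[v(b_m-\theta)+\epsilon v(b_m+\theta)\bigr].$$
By (6), $v$ is positive, decreasing and convex on $[\pi,\infty)$, so $R\ge0$. This settles the case $\theta^2>a$.

If $\theta^2<a$, then $\chi$ and $v(\theta)$ are negative, and
$$R\le\theta^{1-p}\sum_{k\ne0}\frac1{\eta_k^2-a}<\frac{\theta^{1-p}}{a-\theta^2}=|v(\theta)| .$$
The strict inequality is equivalent to $h_1>0$. ∎

## 4 The defect symbol

Fix $p\ge2$. Write $p-1=2r+\ell$ with $\ell\in\{0,1\}$, and set $q:=r+\ell=\lfloor p/2\rfloor$.

### 4.1 Equivalent forms

For $y=\eta^2$ with $|\operatorname{Re}\eta|<\pi$, define
$$\omega_m(y):=\frac{v(b_m-\eta)+\epsilon\,v(b_m+\eta)}{\eta^{\ell}},\qquad
\Omega(y,t):=\sum_{m\ge1}\epsilon^{m-1}b_m^2\cos(b_mt)\,\omega_m(y).$$
These functions are analytic in $y$ on a domain containing $0$ and $a$. The series converges because $\omega_m=O(m^{-2q-2})$ locally uniformly.

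Let $c_j(t)$ be the Taylor coefficients of $\Omega(\cdot,t)$ at $0$. Let $\gamma_j(t)$ be its divided difference at the nodes $0$ (repeated $j$ times) and $a$. In particular $\gamma_0=\Omega(a,\cdot)$, and
$$\gamma_j=\sum_{i\ge j}c_i\,a^{i-j}\qquad\text{if }a\ge0. \tag{7}$$

**Lemma 4.1.** For $|t|\le\frac12$ and $0<\theta\le\pi$,
$$D(t,\theta)=\chi\sigma^q\,W(t,\theta),\qquad W:=\sum_{j=0}^{r-1}c_j(t)\,\sigma^jh_{2(r-j)+1}+\gamma_r(t)\,\sigma^rh_1, \tag{8}$$
and also
$$D(t,\theta)=\chi\sigma^q\,\gamma_0(t)\,h_{2r+1}+\chi^2\sigma^{p-1}\sum_{j=1}^r\gamma_j(t)\,P_{r+1-j}. \tag{9}$$

*Proof.* By continuity we may assume $\theta^2\ne a$. By (3), $|Z|^2$ is even and $1$-periodic in $t$. Its $m$-th Fourier coefficient is $\chi^2\sigma^{p-1}\epsilon^mA_m$, where
$$A_m=\sum_kv(\eta_k)\,v(\eta_k+b_m).$$

Fix $m\ge1$. Let $\Pi^\pm$ be the sum of the principal parts of $v(\eta)v(\eta\pm b_m)$ at the poles of $v$. These poles lie in $|\operatorname{Re}\eta|<\pi$, so they differ from those of $v(\cdot\pm b_m)$. Hence
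$$v(\eta)v(\eta+b_m)=\Pi^+(\eta)+\Pi^-(\eta+b_m).$$
We sum over $|k|\le M$ and shift the index in the second sum. The error tends to zero as $M\to\infty$, so $A_m=\lim_M\sum_{|k|\le M}(\Pi^++\Pi^-)(\eta_k)$.

Put $N(y):=y^r(y-a)$. Since $v(-\eta)=\epsilon v(\eta)$,
$$v(\eta)\bigl[v(\eta+b_m)+v(\eta-b_m)\bigr]=\epsilon\,\frac{\omega_m(\eta^2)}{N(\eta^2)} .$$
It follows that $\Pi^++\Pi^-=\epsilon I_m(\eta^2)/N(\eta^2)$, where $I_m$ is the Hermite interpolant of $\omega_m$, of degree at most $r$, at the zeros of $N$. In particular $A_m=O(m^{-4})$, and we may differentiate the Fourier series twice. This gives
$$D=\chi^2\sigma^{p-1}\sum_k\frac{I(\eta_k^2)}{N(\eta_k^2)},$$
where $I$ interpolates $\Omega(\cdot,t)$ at the same nodes.

Newton's formula, with the node $a$ placed last or first, reads
$$I(y)=\sum_{j=0}^{r-1}c_jy^j+\gamma_ry^r=\gamma_0+(y-a)\sum_{j=1}^r\gamma_jy^{j-1}.$$
By (3), $h_{2n+1}=\chi\sigma^n\sum_k\eta_k^{-2n}(\eta_k^2-a)^{-1}$. Since $p-1-r=q$, the two expressions for $I$ give (8) and (9). ∎

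For $p=2$ we have $b_m^2\omega_m(a)=8/(b_m^2-4a)-2/(b_m^2-a)$. The Fourier expansion
$$\sum_{m\ge1}(-1)^{m-1}\frac{\cos b_mt}{b_m^2-x^2}=\frac{\cos xt}{4x\sin(x/2)}-\frac1{2x^2},\qquad|t|\le\tfrac12,$$
then gives
$$\gamma_0(t)=\frac{\cos(2\sqrt a\,t)-\cos(\sqrt a/2)\cos(\sqrt a\,t)}{\sqrt a\,\sin\sqrt a}\qquad(p=2). \tag{10}$$

### 4.2 Signs of the coefficients

**Lemma 4.2.** For every $a<\pi^2$:

(a) $c_j(0)>0$ for all $j$, and $\gamma_r(0)>0$;

(b) if $|t|<\frac12$ and $\epsilon c_j(t)\ge0$, then $\epsilon c_{j+1}(t)>0$.

*Proof.* Put $X=\cosh2\pi s$ and $w=\cos2\pi t$. Differentiating the Poisson kernel twice in $t$, we find
$$\Lambda(s,t):=\sum_{m\ge1}\epsilon^{m-1}b_m^2\cos(b_mt)\,\mathrm e^{-b_ms}=2\pi^2\sinh(2\pi s)\,\frac{Xw-\epsilon(2-w^2)}{(X-\epsilon w)^3}. \tag{11}$$
By (6),
$$\Omega(\eta^2,t)=\int_0^\infty\mu_p(s)\,\Lambda(s,t)\,\frac{\mathrm e^{s\eta}+\epsilon\,\mathrm e^{-s\eta}}{\eta^\ell}\,\mathrm ds .$$
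The interchange is justified as follows. The sum $\sum b_m^2\mathrm e^{-b_ms}$ is $O(s^{-3})$ at $0$ and $O(\mathrm e^{-2\pi s})$ at infinity. The product of the other factors is $O(s^{p+\ell})$ at $0$, with $p+\ell\ge3$, and has exponential growth rate less than $2\pi$. Consequently
$$c_j=\frac2{(2j+\ell)!}\int_0^\infty\mu_p\Lambda\,s^{2j+\ell}\,\mathrm ds,\qquad\gamma_j=2\int_0^\infty\mu_p\,\mu_{2j+\ell}\,\Lambda\,\mathrm ds. \tag{12}$$

Since $\Lambda(s,0)>0$, part (a) follows, except for $\gamma_0(0)$ when $p=2$. That case follows from (10).

For (b), $\epsilon\Lambda$ has the sign of $\epsilon wX-(2-w^2)$. If $\epsilon w\le0$ it is negative for all $s$, and the hypothesis cannot hold. Otherwise it has the sign of $s-s_0$ for some $s_0\ge0$. Then $\int\mu_p\,\epsilon\Lambda\,s^{2j+\ell}(s^2-s_0^2)\,\mathrm ds>0$, which proves the claim. ∎

**Lemma 4.3.** Let $0\le a<\pi^2$.

(a) Each $c_j$ and each $\gamma_j$ is strictly decreasing on $[0,\frac12]$ and has mean zero there. In particular $\gamma_0$ has exactly one zero $t_p=t_p(a)$ in $(0,\frac12)$.

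(b) We have $\epsilon\gamma_j(t_p)>0$ for all $j\ge1$.

(c) If $p$ is odd, then $\frac{3-\sqrt3}6\le t_p<\frac14$, and $t_p(0)$ is the zero of the Bernoulli polynomial $B_{p-1}$ in $(0,\frac12)$.

*Proof.* (a) Insert $v(\eta)=\sum_{i\ge0}a^i\eta^{-p-1-2i}$ in $\omega_m$ and use the binomial series. This shows that $c_j$ and $\gamma_j$ are nontrivial, absolutely convergent combinations, with nonnegative coefficients, of the functions
$$\beta_n(t):=\sum_{m\ge1}\epsilon^{m-1}b_m^{-2n}\cos b_mt,\qquad n\ge q .$$
For $a=0$, $c_j$ is a positive multiple of $\beta_{q+j}$.

Up to a positive factor, $\beta_n(t)$ equals $(-1)^{n-1}B_{2n}(t)$ if $\epsilon=1$, and $(-1)^nB_{2n}(\frac12-t)$ if $\epsilon=-1$. Both are strictly decreasing on $[0,\frac12]$ and have mean zero there.

(b) By Lemma 4.2(b), every term that follows a nonnegative term of the sequence $\epsilon c_i(t_p)$ is positive. For $a=0$ we have $c_0(t_p)=0$, and the claim follows.

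For $a>0$ we have $\sum_i\epsilon c_i(t_p)a^i=0$. Fix $j\ge1$. Either all terms with $i<j$ are negative, or all terms with $i\ge j$ are positive. In both cases the tail starting at $j$ is positive, and (7) applies.

(c) By (11) and (12), $\gamma_0(\frac14)<0$. Let $t_0=\frac{3-\sqrt3}6$ be the zero of $B_2$. Lemma 4.2(b), applied with $p=3$ and $a=0$, gives $\beta_n(t_0)\ge0$ for all $n\ge1$. Hence $\gamma_0(t_0)\ge0$ for all odd $p$ and all $a\ge0$. Finally, for $a=0$, $\gamma_0$ is a multiple of $\beta_q$. ∎

For $p=2$ and $a=\alpha^2$, formula (10) identifies $t_2$ as the root of $\cos2\alpha t=\cos(\alpha/2)\cos\alpha t$.

## 5 The 1D setting

By Parseval's identity, $D(t,\cdot)\ge0$ holds exactly when every compactly supported univariate spline $u$ satisfies
$$-\sum_ju(j+t)\,u''(j+t)\ge\sum_ju'(j+t)^2 .$$
This is a one-sided substitute for integration by parts. We begin with the Greville points.

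**Theorem 5.1.** For $p\ge2$ and $a<\pi^2$,
$$f_ph_p-g_p^2=\chi\,\sigma^{\lfloor p/2\rfloor}\,W(0,\cdot),\qquad W(0,\cdot)>0\ \text{ on }[0,\pi].$$
For hyperbolic and polynomial splines, $f_ph_p-g_p^2$ is therefore positive on $(0,\pi]$. For trigonometric splines it is negative on $(0,\alpha)$ and positive on $(\alpha,\pi]$.

*Proof.* Combine (8) with Lemmas 3.1 and 4.2(a). ∎

The polynomial inequality $g_p^2\le f_ph_p$ is known [8]. For hyperbolic splines of odd degree it also follows directly from (3) and the Cauchy–Schwarz inequality.

**Theorem 5.2.** Let $a=\alpha^2>0$ and $|t|<\frac12$.

(a) If $|t|\ne t_p$, then $D(t,\cdot)$ has a simple zero at $\theta=\alpha$.

(b) If $|t|=t_p$ and $p=2$, then $D(t,\cdot)\equiv0$.

(c) If $|t|=t_p$ and $p\ge3$, then $\epsilon D(t,\theta)>0$ on $(0,\pi]\setminus\{\alpha\}$. Moreover, $\epsilon D(t,\theta)\sim C\theta^{2q}$ as $\theta\to0$, with $C>0$.

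*Proof.* We use (9). The function $\chi$ has a simple zero at $\alpha$ and $h_{2r+1}>0$, which gives (a).

At $|t|=t_p$ the first term of (9) vanishes. The remaining sum is empty for $p=2$. For $p\ge3$, all its terms have the sign $\epsilon$ by Lemma 4.3(b). As $\theta\to0$ the term $j=1$ dominates and gives $D\sim\alpha^4\gamma_1(t_p)\theta^{2q}$. ∎

For polynomial splines we define a number $t_p^*\in(0,\frac12)$ as follows. If $p$ is odd, it is the zero of $B_{p-1}$. If $p$ is even, it is the zero of the second derivative of $E_p(t+\frac12)^2$, where $E_p$ is the Euler polynomial. The uniqueness of the latter zero is part of the next proof.

**Theorem 5.3.** Let $a=0$ and $|t|<\frac12$. Then $D(t,\cdot)\ge0$ if and only if $|t|\le t_p^*$.

*Proof.* Here (9) becomes
$$D(t,\theta)=\sigma^{p+1}\sum_{j=0}^rc_j(t)P_{r+1-j}(\theta).$$
Let $p$ be odd. Letting $\theta\to0$ shows that $c_0(t)\ge0$ is necessary, and Lemma 4.2(b) shows that it is sufficient. By Lemma 4.3 it is equivalent to $|t|\le t_p^*$.

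Let $p$ be even. By Theorem 2.3, the ratios $\rho_j:=P_{r+1-j}(\theta)/P_{r+1-j}(\pi)$ do not increase with $j$. By Lemma 4.2(b), the positive $c_j$ precede the negative ones. So there is $\rho>0$ with $c_j(\rho_j-\rho)\ge0$ for $0\le j\le r$, and
$$\sum_jc_jP_{r+1-j}(\theta)\ge\rho\sum_jc_jP_{r+1-j}(\pi).$$
Thus $D(t,\cdot)\ge0$ if and only if $D(t,\pi)\ge0$.

By Lemma 4.3(a), $D(\cdot,\pi)$ is strictly decreasing on $[0,\frac12]$ with mean zero. Finally, (3) shows that $Z(t,\pi)$ is a multiple of $E_p(t+\frac12)$. ∎

The next lemma is responsible for the difference between two and three dimensions.

**Lemma 5.4.** Let $a\ge0$, and let $p$ be odd or $p=2$. Then $Z(t_p,\pi)\ne0$ and $\delta(t_p,\pi)<\zeta(t_p,\pi)^2$.

*Proof.* For $p=2$, $D(\cdot,\pi)$ is a positive multiple of $\gamma_0$. Hence, at $(t_2,\pi)$, we have $D=0$ and, by (1), $(|Z|^2)'<0$. Both claims follow.

Let $p$ be odd. By (3), $Z(t,\pi)$ is a positive multiple of $z(\pi t)$, where
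$$z(x)=\cos x+\sum_{k=3,5,\dots}w_k\cos kx,\qquad0<w_k=\frac{v(k\pi)}{v(\pi)}\le k^{-4}.$$
We must show that $z\neq0$ and $-zz''<2z'^2$ at $x=\pi t_p$.

By Lemma 4.3(c), $38^\circ<x<45^\circ$. On this range $0.7<\cos x<0.789$ and $\sin x>0.615$, while $\cos3x<0$, $\cos5x<0$ and $\sin3x>0$. We bound the remaining terms using $k^{-n}\le\frac12\int_{k-1}^{k+1}s^{-n}\mathrm ds$. This gives
$$0.7-\tfrac1{48}<z<0.789+\tfrac1{1296},\qquad-z''<0.789+\tfrac1{12},\qquad-z'>0.615-\tfrac1{64}.$$
Therefore $z>0$ and $-zz''<0.70<2z'^2$. ∎

## 6 The multivariate setting

### 6.1 Admissible offsets

**Theorem 6.1.** Consider trigonometric GB-splines of degree $p\ge2$ and phase $0<\alpha<\pi$, and let $d\ge2$. An offset $\boldsymbol\tau\in(-\frac12,\frac12)^d$ is admissible if and only if
$$d=2,\qquad p\text{ is odd or }p=2,\qquad|\tau_1|=|\tau_2|=t_p .$$
In that case (2) holds.

*Proof.* Sufficiency follows from Theorem 5.2(b),(c) and Lemma 2.2(a).

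Let $\boldsymbol\tau$ be admissible. By (4) and Lemma 2.2(c), $\delta+\zeta^2\ge0$ at every $\tau_i$. Also by (4), $\zeta^2=O((\theta-\alpha)^2)$ near $\theta=\alpha$. So $\delta(\tau_i,\cdot)$ cannot have a simple zero at $\alpha$, and Theorem 5.2(a) forces $|\tau_i|=t_p$ for all $i$.

Suppose that $p\ge4$ is even. As $\theta\to0$, Theorem 5.2(c) gives $\delta\sim-C\theta^{2q}$, while (1) and (8) give $\zeta^2=O(\theta^{4q})$. This contradicts $\delta+\zeta^2\ge0$.

For the remaining degrees, Lemmas 2.2(d) and 5.4 exclude $d\ge3$. ∎

For equal offsets, the loss of positivity always comes with a loss of uniqueness.

**Corollary 6.2.** In the setting of Theorem 6.1, suppose that $\boldsymbol\tau=(t,\dots,t)$ is not admissible. Then there are an SPD matrix $K$ and a nonconstant periodic spline $u$ such that $\nabla\cdot K\nabla u$ vanishes on $\mathbb Z^d+\boldsymbol\tau$.

*Proof.* Suppose first that $|t|\ne t_p$, or that $p\ge4$ is even. By Theorem 5.2 and (4), there is $\theta\in2\pi\mathbb Q$ near $\alpha$ for which
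$$\rho:=1+\frac{\delta}{\xi^2+\zeta^2}\in(0,1).$$
Take $u=Z(x_1,\theta)Z(x_2,-\theta)$. Let $K$ agree with the identity except that $K_{12}=K_{21}=\rho$. At the collocation points,
$$-\frac{\nabla\cdot K\nabla u}{u}=2(\delta+\xi^2+\zeta^2)-2\rho(\xi^2+\zeta^2)=0 .$$
The real or the imaginary part of $u$ is the required spline.

In the remaining case, $d\ge3$ and $0\le\delta<\zeta^2$ at $(t,\pi)$. Take $u=\prod_{i\le3}Z(x_i,\pi)$. Let $K$ agree with the identity except that $K_{ij}=\rho:=(\delta+\zeta^2)/(2\zeta^2)\in[\frac12,1)$ for distinct $i,j\le3$. The same quotient is now $3(\delta+\zeta^2)-6\rho\zeta^2=0$. ∎

**Theorem 6.3.** Let $p\ge2$.

(a) For hyperbolic or polynomial splines and any $d\ge2$, all offsets in a neighborhood of $\mathbf 0$, depending on $p$, $a$ and $d$, are admissible.

(b) For polynomial splines and $d=2$, the offset $(t,t)$ is admissible if and only if $|t|\le t_p^*$.

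(c) For polynomial splines of odd degree and $d\ge3$, the offset $(t_p^*,\dots,t_p^*)$ is not admissible.

*Proof.* (a) By Lemma 3.1, Theorem 5.1 and continuity, $|Z|$ and $W$ are bounded below by positive constants for small $|t|$, uniformly in $\theta$. Since $\chi\ge0$, formulas (1) and (8) give $|\zeta|\le C|t|\chi\sigma^q$. Hence $\zeta^2\le C't^2\delta$, and Lemma 2.2(a) applies for small offsets.

Part (b) follows from Theorem 5.3 and Lemma 2.2(a),(b). Part (c) follows from Lemmas 5.4 and 2.2(d). ∎

**Remark 6.4.** For odd $p$, the points $\mathbb Z\pm t_p^*$ are the superconvergent points of [1, 11]; see [13, Table 2]. The offset $t_p^*$ gives the periodic alternating scheme described in [13, Section 3.5]. This scheme lies exactly at the end of the admissible range in two dimensions and is not admissible in three.

For example, for cubic polynomial splines at $t=\frac{3-\sqrt3}6$ and $\theta=\pi$, we have $-Z''/Z=9$ and $\zeta^2=27/4$. The checkerboard spline is then a null mode for the $3\times3$ matrix $K$ with diagonal entries $3$ and off-diagonal entries $2$. Its condition number is only $7$.

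### 6.2 The Greville matrices in the non-nested case

For $\boldsymbol\tau=\mathbf 0$, the multivariate symbol of [15, Section 7] is
$$\Phi_K(\boldsymbol\theta)=\Bigl(\prod_ih_p(\theta_i)\Bigr)\Bigl(\boldsymbol\xi^TK\boldsymbol\xi+\sum_iK_{ii}\delta_i\Bigr),\qquad\xi_i=-\frac{g_p(\theta_i)}{h_p(\theta_i)}. \tag{13}$$
With variable coefficients, a geometry map with Jacobian $J$ and mesh ratios $\boldsymbol\nu$, one replaces $K$ pointwise by $\operatorname{diag}(\boldsymbol\nu)J^{-1}KJ^{-T}\operatorname{diag}(\boldsymbol\nu)$. In the trigonometric case, Theorem 5.1 allows us to define
$$\varrho_p(\alpha):=\inf_{0<\theta<\alpha}\frac{f_ph_p}{g_p^2}\in[0,1).$$

**Theorem 6.5.** Let $p\ge2$ and let $K$ be SPD.

(a) In the hyperbolic case, $\Phi_K>0$ on $[-\pi,\pi]^d\setminus\{\mathbf 0\}$.

(b) In the trigonometric case, $\Phi_K\ge0$ whenever $K\succeq(1-\varrho_p)\operatorname{diag}K$. If $d=2$ and $K_{11}=K_{22}$, this condition reads $|K_{12}|\le\varrho_pK_{11}$ and is also necessary.

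(c) We have $\varrho_2=\cos\frac\alpha2$ and $\varrho_3=\frac\alpha2\cot\frac\alpha2$. For every $p$ there is $C_p>0$ such that
$$1-\varrho_p(\alpha)\sim C_p\,\alpha^{2\lfloor p/2\rfloor}\quad(\alpha\to0),\qquad\varrho_p(\alpha)\to0\quad(\alpha\to\pi).$$

*Proof.* Part (a) follows from (13), Lemma 3.1 and Theorem 5.1.

For (b), Theorem 5.1 gives $\delta_i\ge-(1-\varrho_p)\xi_i^2$ at all frequencies, which proves sufficiency. Necessity follows from $\Phi_K(\theta,\pm\theta)=2K_{11}f_ph_p\pm2K_{12}g_p^2$.

For (c), let first $p=2$ or $3$. Then $f_ph_p-g_p^2$ is quadratic in $\cos\theta$, so $W(0,\cdot)$ is constant. By (5), $1-f_ph_p/g_p^2$ is a positive multiple of $(\cos\theta-\cos\alpha)/(1+\cos\theta)$. The infimum is therefore the limit at $\theta=0$, which has the stated value.

For general $p$, let $W_0>0$ be the value of $W(0,0)$ at $a=0$. As $\alpha\to0$, we have $g_p/\theta\to-1$, $W(0,\theta)\to W_0$ and $\chi/(\theta^2-\alpha^2)\to1$, uniformly for $0<\theta<\alpha$. Hence
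$$1-\frac{f_ph_p}{g_p^2}=(W_0+o(1))\,(\alpha^2-\theta^2)\,\theta^{2q-2},$$
and taking the supremum gives the first limit.

For the second limit we may assume $p\ge3$. Put $v_j(\eta):=\eta^jv(\eta)$ and $m_j:=\sum_k\epsilon^kv_j(\eta_k)$, so that $f_ph_p/g_p^2=m_0m_2/m_1^2$. For fixed $\theta\in(0,\pi)$ the sums $m_j$ are continuous up to $a=\pi^2$, where $v_j$ has a simple pole at $\pi$. The terms $k=0,-1$ add up to $v_j(\theta)+(-1)^jv_j(2\pi-\theta)$. So, at $a=\pi^2$, the sums $m_0$ and $m_2$ stay bounded as $\theta\to\pi$, while $|m_1|\to\infty$. This proves $\varrho_p\to0$. ∎

The sign change persists in the presence of boundary conditions.

**Corollary 6.6.** Consider the Dirichlet problem for $-\Delta$ on an affinely parametrized rhombus with acute angle $\omega$. Let $A_n$ be the Greville collocation matrix of [15] on $n\times n$ elements, with trigonometric GB-splines of degree $p\ge2$ and phase $n\alpha$. If $\cos\omega>\varrho_p(\alpha)$, there is $c>0$ such that, for large $n$, at least $cn^2$ eigenvalues of $A_n$ have real part below $-cn^2$.

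*Proof.* The pulled-back matrix $K$ satisfies $K_{11}=K_{22}$ and $|K_{12}|=K_{11}\cos\omega$. So $\Phi_K<0$ on an open set.

The normalized univariate collocation matrices have bounded norms. They differ from the Toeplitz matrices generated by $h_p$, $\mathrm ig_p$ and $f_p$ in a bounded number of rows [15, Section 6]. Taking tensor products, we see that $n^{-2}A_n-T_{n+p-2}(\Phi_K)$ has bounded norm and rank $O(n)$. Now apply Theorem 2.4 with a test function supported near a negative value of $\Phi_K$. ∎

For $p=2$ the hypothesis is simply $\omega<\alpha/2$. In every degree, it holds for any rhombus other than a square once $\alpha$ is close enough to $\pi$.

### 6.3 Use of a double frequency

The obstruction at the Greville points comes from the simple zero of $\chi$ at $\alpha$. This suggests a remedy. For $p\ge4$ and $a=\alpha^2$, let $\psi_p:=\varphi_1*\varphi_{p-2}$. It has the same support and smoothness as $\varphi_p$, and its sections lie in
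$$\langle1,\dots,x^{p-4},\cos\alpha x,\sin\alpha x,x\cos\alpha x,x\sin\alpha x\rangle .$$

**Theorem 6.7.** For $p\ge4$, $0<\alpha<\pi$ and every $d\ge2$, the offset $\mathbf 0$ is admissible for $\psi_p$, and (2) holds.

*Proof.* Since $\zeta(0,\cdot)=0$, it suffices to prove $D(0,\theta)\ge0$ for $\theta\in(0,\pi)\setminus\{\alpha\}$. Formula (3) holds with the prefactor $\chi^2\sigma^{(p-3)/2}$ and with $v(\eta)=\eta^{3-p}(\eta^2-a)^{-2}$. Defining $v_j$ and $m_j$ as above, we need $m_0m_2\ge m_1^2$.

For odd $p$ this is the Cauchy–Schwarz inequality. For even $p$,
$$m_j=v_j(\theta)+\sum_{k\ge1}(-1)^{k-1}\bigl[(-1)^jv_j(b_k-\theta)-v_j(b_k+\theta)\bigr].$$
On $[\pi,\infty)$ the functions $v_0,v_1,v_2$ are series of negative powers with nonnegative coefficients. They are therefore decreasing and convex. The alternating series bounds give
$$m_0\ge v_0(\theta),\qquad m_2\ge v_2(\theta),\qquad0\le v_1(\theta)-m_1\le2v_1(2\pi-\theta).$$
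Since $|\theta^2-a|\le(2\pi-\theta)^2-a$ and $p\ge4$, we have $v_1(2\pi-\theta)\le v_1(\theta)$. Hence $m_1^2\le v_1(\theta)^2=v_0(\theta)v_2(\theta)\le m_0m_2$. ∎

## 7 Conclusions

We classified the lattice shifts for which trigonometric GB-spline collocation preserves the ellipticity of all constant diffusion operators. At the Greville points, exactness at the frequency $\alpha$ comes with a sign change of the defect symbol. A shift repairs this only in two dimensions, only in odd degree or degree two, and only at one offset up to reflections. For $p\ge4$, giving the frequency multiplicity two repairs it in every dimension without enlarging the stencil. Hyperbolic splines need no repair.

We have not determined the full admissible set for hyperbolic splines, nor for polynomial splines with unequal offsets or with $d\ge3$. The positive results concern the symbol and the energy on the infinite lattice. Stability for open knot vectors would also require an analysis of the boundary rows. Patterns with a longer period, such as the clustered points of [13], lead to matrix-valued symbols and remain to be studied.

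## References

1. C. Anitescu, Y. Jia, Y. J. Zhang, T. Rabczuk, An isogeometric collocation method using superconvergent points, *Comput. Methods Appl. Mech. Engrg.* 284 (2015).
2. D. N. Arnold, J. Saranen, On the asymptotic convergence of spline collocation methods for partial differential equations, *SIAM J. Numer. Anal.* 21 (1984).
3. F. Auricchio, L. Beirão da Veiga, T. J. R. Hughes, A. Reali, G. Sangalli, Isogeometric collocation methods, *Math. Models Methods Appl. Sci.* 20 (2010).
4. M. R. Belardo, F. Calabrò, Optimal convergence of IgA collocation methods, *Comput. Methods Appl. Mech. Engrg.* (2026).
5. C. de Boor, On the cardinal spline interpolant to $e^{iut}$, *SIAM J. Math. Anal.* 7 (1976).
6. M. L. Cardinali, C. Garoni, C. Manni, H. Speleers, Isogeometric discretizations with generalized B-splines: symbol-based spectral analysis, *Appl. Numer. Math.* 166 (2021).
7. M. Costabel, W. McLean, Spline collocation for strongly elliptic equations on the torus, *Numer. Math.* 62 (1992).
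8. M. Donatelli, C. Garoni, C. Manni, S. Serra-Capizzano, H. Speleers, Spectral analysis and spectral symbol of matrices in isogeometric collocation methods, *Math. Comp.* 85 (2016).
9. S.-E. Ekström, I. Furci, C. Garoni, C. Manni, S. Serra-Capizzano, H. Speleers, Are the eigenvalues of the B-spline isogeometric analysis approximation of $-\Delta u=\lambda u$ known in almost closed form?, *Numer. Linear Algebra Appl.* 25 (2018).
10. L. Golinskii, S. Serra-Capizzano, The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences, *J. Approx. Theory* 144 (2007).
11. H. Gomez, L. De Lorenzis, The variational collocation method, *Comput. Methods Appl. Mech. Engrg.* 309 (2016).
12. C. Manni, A. Reali, H. Speleers, Isogeometric collocation methods with generalized B-splines, *Comput. Math. Appl.* 70 (2015).
13. M. Montardini, G. Sangalli, L. Tamellini, Optimal-order isogeometric collocation at Galerkin superconvergent points, *Comput. Methods Appl. Mech. Engrg.* 316 (2017); arXiv:1609.01971.
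14. G. Plonka, Optimal shift parameters for periodic spline interpolation, *Numer. Algorithms* 6 (1994).
15. F. Roman, Spectral analysis of matrices in collocation methods based on generalized B-splines with high smoothness, arXiv:1711.10917 (2017).
16. G. Schmidt, On $\varepsilon$-collocation for pseudodifferential equations on a closed curve, *Math. Nachr.* 126 (1986).
17. E. E. Tyrtyshnikov, A unifying approach to some old and new theorems on distribution and clustering, *Linear Algebra Appl.* 232 (1996).
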